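\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\LL}{\mathbb{L}^2}
\DeclareMathOperator{\dv}{div}

\title{A short proof of finite-time impulse stabilization for the heat equation with dynamic boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Chorfi, El Guermai, Maniar and Zouhair. In a bounded connected $C^2$ domain, the heat equation with dynamic boundary conditions of surface diffusion type can be stabilized in any time $T>0$ by a sequence of impulses acting on a nonempty interior open set. The proof applies the divergence theorem to a single vector field, built from the harmonic extension of a sum of eigenfunctions. The boundary dynamics contributes one unfavorable term, which is absorbed by the energy identity. An explicit finite-rank feedback then makes the solution decay like $\e^{-T/(K(T-t))}$. The constant $K>0$ and the ratio of the geometric sequence of time steps can both be prescribed, and the state is measured only on the control region.
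\end{abstract}

\section{Introduction}\label{sec1}
This paper is about driving a bulk-surface heat equation to rest in a prescribed time, by a feedback that acts only at isolated instants and only on a small part of the domain.

Let $\Omega\subset\mathbb{R}^N$, $N\ge2$, be a bounded connected open set with $C^2$ boundary $\Gamma$, and let $\omega\Subset\Omega$ be open and nonempty. Given $T>0$ and $b>1$, set
\[
t_k=T(1-b^{-k}),\qquad \tau_k=\frac{t_k+t_{k+1}}2,\qquad k\ge0.
\]
The closed-loop system under study is
\begin{equation}\label{sys}
\left\{
\begin{aligned}
&\partial_t\psi-\Delta\psi=0 &&\text{in }\Omega\times\big((0,T)\setminus\{\tau_k\}_{k\ge0}\big),\\
&\partial_t\psi_\Gamma-\Delta_\Gamma\psi_\Gamma+\partial_\nu\psi=0,\quad \psi_\Gamma=\psi|_\Gamma &&\text{on }\Gamma\times\big((0,T)\setminus\{\tau_k\}_{k\ge0}\big),\\
&\psi(\tau_k)=\psi(\tau_k^-)+\mathbf 1_\omega\,\mathcal L_k\psi(t_k) &&\text{in }\Omega,\\
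&\psi_\Gamma(\tau_k)=\psi_\Gamma(\tau_k^-) &&\text{on }\Gamma,\\
&(\psi,\psi_\Gamma)(0)=\Psi_0 .
\end{aligned}\right.
\end{equation}
The state $\Psi=(\psi,\psi_\Gamma)$ takes its values in the real Hilbert space $\LL=L^2(\Omega)\times L^2(\Gamma)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The feedback operators $\mathcal L_k\colon L^2(\Omega)\to L^2(\omega)$ are linear and bounded. We write $\nu$ for the outer unit normal, $\nabla_\Gamma$ for the tangential gradient and $\Delta_\Gamma$ for the Laplace--Beltrami operator.

Such boundary conditions describe a body whose surface stores and conducts heat. For controls distributed in time, null controllability was proved by Maniar, Meyries and Schnaubelt \cite{MMS} with a parabolic Carleman estimate. For impulse controls and static boundary conditions, Phung, Wang and Xu \cite{PWX} obtained rapid stabilization from local measurements, and Buffe and Phung \cite{BP} derived finite-time stabilization from a spectral inequality. The choice of the times $t_k$ and $\tau_k$ comes from \cite{BP}.

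The finite-time stabilization of \eqref{sys} is due to Chorfi, El Guermai, Maniar and Zouhair \cite{CEMZ}. They localize the logarithmic convexity and commutator estimates of \cite{CEMZ0} to star-shaped pieces of $\Omega$. They then propagate the local estimates along chains of balls and around $\Gamma$, which gives an observation estimate at one time. Finally, they control each low eigenfunction approximately and sum the costs by Weyl's law. Our purpose is to prove their theorem without any of these steps.

\begin{definition}
We call \eqref{sys} \emph{finite-time stabilizable} if the operators $\mathcal L_k$ can be chosen so that $\Psi(t)\to0$ in $\LL$ as $t\to T^-$, for every $\Psi_0\in\LL$.
\end{definition}

The following statement contains the main theorem of \cite{CEMZ}. It is proved in Section~\ref{sec4}.

\begin{theorem}\label{main}
Let $T>0$, $b>1$ and $K>0$. There exist bounded finite-rank operators $\mathcal L_k\colon L^2(\Omega)\to L^2(\omega)$, with $\mathcal L_kf$ depending only on $f|_\omega$, and a constant $C>0$ such that, for every $\Psi_0\in\LL$, the solution of \eqref{sys} satisfies
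\begin{equation}\label{decay}
\|\Psi(t)\|\le C\,\e^{-\frac1K\frac{T}{T-t}}\,\|\Psi_0\|,\qquad 0\le t<T.
\end{equation}
In particular, \eqref{sys} is finite-time stabilizable. In addition, both $\mathcal L_k\psi(t_k)$ and $\mathcal L_k\psi(\tau_k)$ tend to $0$ in $L^2(\omega)$ as $k\to\infty$.
\end{theorem}

Let $\A$ be the generator of the uncontrolled system, and let $E_\mu$ be the span of the eigenfunctions of $-\A$ with eigenvalue at most $\mu^2$ (see Section~\ref{sec2}). Theorem~\ref{main} rests on the following spectral inequality, which we prove directly in Section~\ref{sec3}.

\begin{theorem}\label{spectral}
There is a constant $C_0=C_0(\Omega,\omega)>0$ such that
\begin{equation}\label{SI}
\|U\|\le \e^{C_0\mu}\,\|u\|_{L^2(\omega)}\qquad\text{for all }\mu\ge1\text{ and all }U=(u,u_\Gamma)\in E_\mu .
\end{equation}
\end{theorem}

The observation estimate of \cite{CEMZ} is not needed for Theorem~\ref{main}, but it follows in a few lines.

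\begin{corollary}\label{obs}
For every $\beta\in(0,1)$ there is $C=C(\Omega,\omega,\beta)>0$ such that, for all $T>0$ and $U_0\in\LL$, the state $U(T)=(u(T),u_\Gamma(T))=\e^{T\A}U_0$ satisfies
\[
\|U(T)\|\le \e^{C(1+1/T)}\,\|u(T)\|_{L^2(\omega)}^\beta\,\|U_0\|^{1-\beta}.
\]
\end{corollary}

\begin{remark}
Inequality \eqref{SI} is not new. It is equivalent to Corollary~\ref{obs} by the argument of \cite[Theorem~2.1]{PWX}, and an inequality of this type for dynamic boundary conditions is the subject of \cite{MOZ}. Several of our tools are also known. The harmonic extension goes back to \cite{LR,JL}, and the use of a single global elliptic Carleman estimate appears in \cite{BHL} for Dirichlet conditions. The multiplier in Step~1 below is the usual one \cite{FI,FCG}. Weights that are constant along $\Gamma$ were used for dynamic conditions in \cite{MMS}. Elliptic Carleman estimates for Ventcel conditions were obtained microlocally in \cite{Bu}.

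What shortens the proof is that no Carleman estimate for the boundary equation is needed. The only unfavorable term on $\Gamma$ is part of the energy. On $E_\mu$ the energy is at most $\mu^2$ times the squared norm, so this term is absorbed once the Carleman parameter is a large multiple of $\mu$.
\end{remark}

Section~\ref{sec2} introduces the operator and the weight. It contains the only outside results that we use: standard elliptic regularity, and the existence of a function vanishing on $\Gamma$ whose critical points lie in $\omega$. Section~\ref{sec3} proves the spectral inequality, Section~\ref{sec4} constructs the feedback, and Section~\ref{sec5} contains closing comments.

\section{Functional setting}\label{sec2}
For $j=1,2$, let $\mathbb H^j=\{(u,u_\Gamma)\in H^j(\Omega)\times H^j(\Gamma):u|_\Gamma=u_\Gamma\}$. Let $-\A$ be the nonnegative selfadjoint operator on $\LL$ associated with the closed quadratic form
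\begin{equation}\label{form}
\mathfrak a(U)=\int_\Omega|\nabla u|^2\dd x+\int_\Gamma|\nabla_\Gamma u_\Gamma|^2\dd S,\qquad U=(u,u_\Gamma)\in\mathbb H^1 .
\end{equation}
Then $D(\A)=\mathbb H^2$ and $\A U=(\Delta u,\Delta_\Gamma u_\Gamma-\partial_\nu u)$; see \cite[Proposition~2.1]{MMS}.\footnote{A $C^2$ boundary suffices. If $U\in D(\A)$, then $\Delta u\in L^2(\Omega)$, so $\partial_\nu u$, and hence $\Delta_\Gamma u_\Gamma$, belongs to $H^{-1/2}(\Gamma)$. The operator $(1-\Delta_\Gamma)^{-1}$ maps $H^{-1}$ to $H^1$ and $L^2$ to $H^2$, so $u_\Gamma\in H^{3/2}(\Gamma)$ by interpolation. Regularity for the Dirichlet problem gives $u\in H^2(\Omega)$. Thus $\partial_\nu u\in L^2(\Gamma)$ and $u_\Gamma\in H^2(\Gamma)$.}
Since $\mathbb H^1$ embeds compactly in $\LL$, there is an orthonormal basis $(\Phi_j)$ of $\LL$ with $-\A\Phi_j=\lambda_j\Phi_j$ and $0\le\lambda_j\to\infty$. Let $P_\mu$ be the orthogonal projection onto the finite-dimensional space $E_\mu=\operatorname{span}\{\Phi_j:\lambda_j\le\mu^2\}$. It commutes with the contraction semigroup $\e^{t\A}$, and
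\begin{equation}\label{diss}
\|\e^{t\A}(I-P_\mu)\|\le \e^{-\mu^2t},\qquad t\ge0.
\end{equation}
The solution of \eqref{sys} is the right-continuous function that evolves by $\e^{t\A}$ between pulses and has the prescribed jumps at the times $\tau_k$.

\subsection{The weight function}
We start from a classical geometric lemma.

\begin{lemma}[{\cite[Lemma~1.1]{FI}}]\label{eta}
There is $\eta\in C^2(\overline\Omega)$ such that $\eta>0$ in $\Omega$, $\eta=0$ on $\Gamma$, and $\nabla\eta\ne0$ on $\overline\Omega\setminus\omega$.
\end{lemma}

In particular $\partial_\nu\eta<0$ on $\Gamma$. After multiplying $\eta$ by a large constant, we may assume that
\[
-\partial_\nu\eta\ge6\ell\quad\text{on }\Gamma,\qquad\text{where }\ell:=(1+\max\eta)^{1/2}.
\]
Indeed, the left side grows linearly with that constant, and $\ell$ only like its square root. The critical points of $\eta$ form a compact subset of $\omega$. Choose $\chi\in C_c^\infty(\omega)$, positive on this set, with $0\le\ell\chi\le\eta$. Put
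\[
Q=\Omega\times(0,\ell),\qquad \Sigma=\Gamma\times(0,\ell),\qquad \rho(x,s)=\eta(x)-s\chi(x)-s^2 .
\]
For functions on $Q$, the symbols $\nabla$, $\Delta$ and $\dv$ refer to all $N+1$ variables, and the subscripts $s$ and $\nu$ denote derivatives. We shall use four properties of $\rho$.
\begin{itemize}
\item[(a)] $\nabla\rho\ne0$ on $\overline Q$. Indeed, $\rho_s=-\chi-2s$ vanishes only where $s=0$ and $\chi(x)=0$, and there $\nabla_x\rho=\nabla\eta\ne0$.
\item[(b)] $\rho\ge-s^2$ on $\overline Q$, with equality on $\Sigma$. Also $\rho(\cdot,\ell)\le-1$.
\item[(c)] On $\Sigma$, we have $\nabla_\Gamma\rho=0$ and $-\rho_\nu\ge6\ell\ge3|\rho_s|$.
\item[(d)] $-\rho_s(\cdot,0)=\chi$ is nonnegative and vanishes outside $\omega$.
\end{itemize}
By (a), we can fix $\gamma>0$ so large that the operator norm of $\nabla^2\rho$ and $|\Delta\rho|$ are both at most $\gamma|\nabla\rho|^2/6$ on $\overline Q$. For a parameter $\sigma\ge1$, set
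\[
\varphi=\sigma\e^{\gamma\rho},\qquad X=\nabla\varphi,\qquad H=\nabla^2\varphi,\qquad h=|X|^2/\varphi,\qquad q=2h-\Delta\varphi .
\]
Each of these is $\sigma$ times a function independent of $\sigma$, and $h=\gamma^2\varphi|\nabla\rho|^2$ is positive and $C^1$ on $\overline Q$. We have $H=\varphi^{-1}X\otimes X+\gamma\varphi\nabla^2\rho$. The norm of the last term and the absolute value of its trace are at most $h/6$. Hence
\begin{equation}\label{convex}
H\ge-\tfrac16hI,\qquad H(X,X)\ge\tfrac56h|X|^2,\qquad \tfrac56h\le q\le\tfrac76h .
\end{equation}

\section{Proof of the spectral inequality}\label{sec3}
\subsection{Proof of Theorem \ref{spectral}}
In this proof, $c$ and $C$ denote positive constants that depend only on $\Omega$ and $\omega$. Given $U=(u,u_\Gamma)=\sum_{\lambda_j\le\mu^2}\alpha_j\Phi_j$, define
\[
W(s)=\big(w(\cdot,s),w(\cdot,s)|_\Gamma\big)=\sum_{\lambda_j\le\mu^2}\alpha_j\cosh\big(s\sqrt{\lambda_j}\big)\,\Phi_j .
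\]
The function $w$ belongs to $H^2(Q)$ and is harmonic, with $w(\cdot,0)=u$ and $w_s(\cdot,0)=0$. Orthonormality and \eqref{form} give, for $0\le s\le\ell$,
\begin{gather}
\|U\|\le\|W(s)\|\le \e^{\mu s}\|U\|,\label{growth}\\
\int_\Omega|\nabla w|^2\dd x+\int_\Gamma\big(w_s^2+|\nabla_\Gamma w|^2\big)\dd S=\|W'(s)\|^2+\mathfrak a(W(s))\le2\mu^2\|W(s)\|^2 .\label{energy}
\end{gather}

\textbf{Step 1. A vector field with nonnegative divergence.} Let
\[
v=\e^\varphi w,\qquad m=2X\cdot\nabla v+2hv,\qquad J=m\nabla v+\big(|X|^2v^2-|\nabla v|^2\big)X .
\]
The equation $\Delta w=0$ reads $\Delta v+|X|^2v=m-qv$. By the product rule,
\begin{align*}
\dv(m\nabla v)&=m\Delta v+2H(\nabla v,\nabla v)+X\cdot\nabla|\nabla v|^2+2h|\nabla v|^2+2v\nabla h\cdot\nabla v,\\
\dv(-|\nabla v|^2X)&=-X\cdot\nabla|\nabla v|^2-\Delta\varphi\,|\nabla v|^2,\\
\dv(|X|^2v^2X)&=m|X|^2v+\big(2H(X,X)-q|X|^2\big)v^2 .
\end{align*}
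We add these identities, and then use \eqref{convex} and Young's inequality:
\begin{align*}
\dv J&=m(m-qv)+2H(\nabla v,\nabla v)+q|\nabla v|^2+2v\nabla h\cdot\nabla v+\big(2H(X,X)-q|X|^2\big)v^2\\
&\ge-\frac{q^2}4v^2+\frac h2|\nabla v|^2+2v\nabla h\cdot\nabla v+\frac h2|X|^2v^2\\
&\ge\Big(\frac h2|X|^2-\frac{q^2}4-\frac{2|\nabla h|^2}h\Big)v^2 .
\end{align*}
The three terms in the last bracket are $\sigma^3$, $\sigma^2$ and $\sigma$ times fixed continuous functions on $\overline Q$, and the first function is positive. Hence there is $\sigma_0\ge1$ such that, for $\sigma\ge\sigma_0$, we have $\varphi\ge8$ on $\overline Q$ and
\begin{equation}\label{div}
\dv J\ge c\,\sigma^3\e^{2\varphi}w^2\qquad\text{in }Q .
\end{equation}
From now on $\sigma\ge\sigma_0$.

\medskip
\textbf{Step 2. The flux through the boundary.} Put $p=|X|^2+h$. Substituting $\nabla v=\e^\varphi(\nabla w+wX)$ in the definition of $J$ gives
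\begin{equation}\label{J}
\e^{-2\varphi}J=2(X\cdot\nabla w+pw)\nabla w+\big(2pw^2-|\nabla w|^2\big)X .
\end{equation}
Let $n$ be the outer unit normal of $Q$, and let $\theta(s)=\exp(2\sigma\e^{-\gamma s^2})$. By (b), $\e^{2\varphi}\ge\theta(s)$ in $Q$, with equality on $\Sigma$.

On the face $s=\ell$, property (b) gives $\e^{2\varphi}\le\theta(1)$. Therefore
\begin{equation}\label{top}
J\cdot n\le C\sigma^3\theta(1)\big(w^2+|\nabla w|^2\big).
\end{equation}

On the face $s=0$ we have $w_s=0$, and $X\cdot n=\gamma\varphi\chi\ge0$ by (d). Therefore
\begin{equation}\label{bottom}
J\cdot n=\gamma\varphi\chi\,\e^{2\varphi}\big(2pw^2-|\nabla w|^2\big)\le C\sigma^3\e^{C\sigma}\mathbf 1_\omega u^2 .
\end{equation}

On $\Sigma$, let $a=-\varphi_\nu$. By (c), $c\sigma\le a\le C\sigma$, $|\varphi_s|\le a/3$ and $\nabla_\Gamma\varphi=0$. Since $p=(a^2+\varphi_s^2)(1+1/\varphi)$ and $\varphi\ge8$, it follows that $a^2\le p\le\frac54a^2$. Formula \eqref{J} becomes
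\[
\e^{-2\varphi}J\cdot n=-aw_\nu^2+2(\varphi_sw_s+pw)w_\nu-2apw^2+a\big(w_s^2+|\nabla_\Gamma w|^2\big).
\]
Whatever the value of $w_\nu$, the sum of the first two terms is at most
\[
\frac{(\varphi_sw_s+pw)^2}a\le\frac{4\varphi_s^2w_s^2+\frac43p^2w^2}a\le aw_s^2+\frac53apw^2 .
\]
Consequently, on $\Sigma$,
\begin{equation}\label{side}
J\cdot n\le\theta(s)\Big(2a\big(w_s^2+|\nabla_\Gamma w|^2\big)-\frac13a^3w^2\Big).
\end{equation}

\medskip
\textbf{Step 3. Absorption.} Since $w\in H^2(Q)$ and $\varphi\in C^2(\overline Q)$, the field $J$ belongs to $W^{1,1}(Q)$. So the divergence theorem applies on the Lipschitz domain $Q$. We integrate \eqref{div}, use \eqref{top}--\eqref{side}, move the last term of \eqref{side} to the left, and divide by $\sigma^3$. The result is
\begin{align*}
\int_0^\ell\theta\,\|W\|^2\dd s\le{}&\frac C{\sigma^2}\int_0^\ell\theta\int_\Gamma\big(w_s^2+|\nabla_\Gamma w|^2\big)\dd S\dd s\\
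&+C\theta(1)\int_\Omega\big(w^2+|\nabla w|^2\big)(x,\ell)\dd x+C\e^{C\sigma}\|u\|_{L^2(\omega)}^2 .
\end{align*}
Take $\sigma=L\mu$ with $L\ge\sigma_0$. By \eqref{energy}, the first term on the right is at most $2C/L^2$ times the left side. We absorb it by requiring $L^2\ge4C$. By \eqref{growth}, the left side is at least $\frac12\theta(\frac12)\|U\|^2$, because $\theta$ is decreasing and $\ell\ge1$. We bound the integral at $s=\ell$ by \eqref{growth} and \eqref{energy}, and divide by $\theta(\frac12)\ge1$. With $\kappa=2(\e^{-\gamma/4}-\e^{-\gamma})>0$, we obtain
\[
\|U\|^2\le C\mu^2\e^{(2\ell-\kappa L)\mu}\|U\|^2+C\e^{CL\mu}\|u\|_{L^2(\omega)}^2 ,
\]
where $C$ does not depend on $L$ or $\mu$. Fix $L$ so large that $C\mu^2\e^{(2\ell-\kappa L)\mu}\le\frac12$ for all $\mu\ge1$. This proves \eqref{SI}. \qed

\subsection{Proof of Corollary \ref{obs}}
We follow \cite[Theorem~2.1]{PWX}. Assume $\|U_0\|=1$, and let $\varepsilon=\|u(T)\|_{L^2(\omega)}\le1$. For any $\mu\ge0$, apply \eqref{SI} to $P_\mu U(T)\in E_{1+\mu}$ and \eqref{diss} to the remainder. This gives
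\[
\|U(T)\|\le\e^{C_0(1+\mu)}\big(\varepsilon+2\e^{-\mu^2T}\big).
\]
If $\varepsilon=0$, let $\mu\to\infty$. Otherwise choose $\mu$ with $\e^{-\mu^2T}=\varepsilon$. Since $C_0\mu\le(1-\beta)\mu^2T+\frac{C_0^2}{4(1-\beta)T}$, we get $\|U(T)\|\le3\exp\big(C_0+\frac{C_0^2}{4(1-\beta)T}\big)\varepsilon^\beta$. \qed

\section{Finite-time stabilization}\label{sec4}
The feedback estimates the low modes from $\psi(t_k)|_\omega$, predicts them at time $\tau_k$, and cancels the prediction. Let $M\ge1$ be a constant, to be fixed below, and set
\[
\mu_k=Mb^k,\qquad \Pi_k=P_{\mu_k},\qquad \delta_k=\tau_k-t_k=t_{k+1}-\tau_k=\delta_0b^{-k}.
\]
Define $B\colon L^2(\omega)\to\LL$ by $Bf=(\mathbf 1_\omega f,0)$, so that $B^*U=u|_\omega$. By \eqref{SI}, the symmetric operator $G_k=\Pi_kBB^*$ on $E_{\mu_k}$ satisfies $G_k\ge\e^{-2C_0\mu_k}I$. Let $R_k=B^*G_k^{-1}\Pi_k\colon\LL\to L^2(\omega)$. Then $R_k^*R_k=G_k^{-1}\Pi_k$, and
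\begin{equation}\label{R}
\Pi_kBR_k=\Pi_k=R_k^*B^*\Pi_k,\qquad \|R_k\|\le\e^{C_0\mu_k}.
\end{equation}
We take
\begin{equation}\label{L}
\mathcal L_kf=-R_k\,\e^{\delta_k\A}R_k^*\,(f|_\omega),\qquad f\in L^2(\Omega).
\end{equation}
This operator has finite rank, and $1+\|\mathcal L_k\|\le\e^{C_1\mu_k}$ with $C_1=2C_0+1$. Using the adjoint of a control operator to reconstruct the state is an idea that we take from \cite{PWX}.

\subsection{Proof of Theorem \ref{main}}
With the feedback \eqref{L}, we have $\Psi(\tau_k)=S_k\Psi(t_k)$, where
\[
S_k=\e^{\delta_k\A}-BR_k\,\e^{\delta_k\A}R_k^*B^*,\qquad \|S_k\|\le\e^{C_1\mu_k}.
\]
Since the semigroup is contractive,
\begin{equation}\label{step}
\|\Psi(t)\|\le\e^{C_1\mu_k}\|\Psi(t_k)\|,\qquad t_k\le t\le t_{k+1}.
\end{equation}
By \eqref{R}, $\Pi_kS_k\Pi_k=0$. Hence $S_k=(I-\Pi_k)S_k+\Pi_kS_k(I-\Pi_k)$. For $k\ge1$, insert this decomposition in
\[
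\Psi(t_{k+1})=\e^{\delta_k\A}S_k\,\e^{\delta_{k-1}\A}S_{k-1}\Psi(t_{k-1}).
\]
In each of the two resulting terms, $I-\Pi_k$ stands next to a semigroup factor. As $\delta_{k-1}\ge\delta_k$ and $\mu_{k-1}\le\mu_k$, estimate \eqref{diss} gives
\[
\|\Psi(t_{k+1})\|\le2\e^{2C_1\mu_k-\delta_k\mu_k^2}\|\Psi(t_{k-1})\|=2\e^{-(\delta_0M^2-2C_1M)b^k}\|\Psi(t_{k-1})\| .
\]
Put $D=2C_1M+b/K$. Since $D$ grows only linearly in $M$, we can fix $M$ so large that $\delta_0M^2-2C_1M\ge1+bD$. Then $\|\Psi(t_{k+1})\|\le\e^{-Db^{k+1}}\|\Psi(t_{k-1})\|$ for all $k\ge1$. Therefore, with $C=\e^{C_1M+bD}$,
\begin{equation}\label{nodes}
\|\Psi(t_k)\|\le C\e^{-Db^k}\|\Psi_0\|,\qquad k\ge0 .
\end{equation}
Indeed, the case $k=0$ is clear, the case $k=1$ follows from \eqref{step}, and the other cases follow by induction.

For $t_k\le t\le t_{k+1}$, estimates \eqref{step} and \eqref{nodes} now yield
\[
\|\Psi(t)\|+\|\mathcal L_k\psi(t)\|_{L^2(\omega)}\le\e^{2C_1Mb^k}\|\Psi(t_k)\|\le C\e^{-b^{k+1}/K}\|\Psi_0\| .
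\]
On this interval $T/(T-t)\le b^{k+1}$, so \eqref{decay} holds. Taking $t=t_k$ and $t=\tau_k$ shows that $\mathcal L_k\psi(t_k)$ and $\mathcal L_k\psi(\tau_k)$ tend to $0$. \qed

\section{Conclusions and possible extensions}\label{sec5}
We have obtained the stabilization theorem and the observation estimate of \cite{CEMZ} from the pointwise inequality \eqref{div} and the energy bound \eqref{energy}. In particular, \eqref{sys} is driven to zero at time $T$ by infinitely many pulses.

It is asked in \cite{CEMZ} whether one pulse could suffice. In fact, finitely many pulses supported in $\omega\Subset\Omega$, at times in $(0,T)$, cannot drive a nonzero initial state to zero; compare \cite{QW} for Dirichlet conditions. To see this, suppose that $\Psi(T)=0$. Since $\e^{t\A}$ is injective, the state is zero just after the last pulse. Just before that pulse, it therefore vanishes on a ball compactly contained in $\Omega\setminus\overline\omega$. By Corollary~\ref{obs}, applied with this ball, it is zero. Repeating the argument for the earlier pulses gives $\Psi_0=0$.

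Surface diffusion is essential to our proof, since it is what places $\int_\Gamma|\nabla_\Gamma w|^2\dd S$ in \eqref{energy}. It would be interesting to find an equally short argument for the boundary condition $\partial_t\psi_\Gamma+\partial_\nu\psi=0$, which is not covered here.

\begin{thebibliography}{99}

\bibitem{BHL} F. Boyer, F. Hubert and J. Le Rousseau, Discrete Carleman estimates for elliptic operators and uniform controllability of semi-discretized parabolic equations, \emph{J. Math. Pures Appl.} 93 (2010), 240--276.

\bibitem{Bu} R. Buffe, Stabilization of the wave equation with Ventcel boundary condition, \emph{J. Math. Pures Appl.} 108 (2017), 207--259.

\bibitem{BP} R. Buffe and K. D. Phung, A spectral inequality for degenerated operators and applications, arXiv:1803.07296.

\bibitem{CEMZ0} S. E. Chorfi, G. El Guermai, L. Maniar and W. Zouhair, Impulse null approximate controllability for heat equation with dynamic boundary conditions, arXiv:2202.13732.

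\bibitem{CEMZ} S. E. Chorfi, G. El Guermai, L. Maniar and W. Zouhair, Finite-time stabilization and impulse control of heat equation with dynamic boundary conditions, arXiv:2212.10342.

\bibitem{FCG} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, \emph{SIAM J. Control Optim.} 45 (2006), 1395--1446.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, \emph{Controllability of Evolution Equations}, Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{JL} D. Jerison and G. Lebeau, Nodal sets of sums of eigenfunctions, in \emph{Harmonic Analysis and Partial Differential Equations}, University of Chicago Press, 1999, 223--239.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, \emph{Comm. Partial Differential Equations} 20 (1995), 335--356.

\bibitem{MMS} L. Maniar, M. Meyries and R. Schnaubelt, Null controllability for parabolic equations with dynamic boundary conditions, \emph{Evol. Equ. Control Theory} 6 (2017), 381--407. Numbering as in arXiv:1311.0761.

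\bibitem{MOZ} L. Maniar, O. Oukdach and W. Zouhair, Lebeau--Robbiano inequality for heat equation with dynamic boundary conditions and optimal null controllability, \emph{Differ. Equ. Dyn. Syst.} (2023).

\bibitem{PWX} K. D. Phung, G. Wang and Y. Xu, Impulse output rapid stabilization for heat equations, \emph{J. Differential Equations} 263 (2017), 5012--5041; arXiv:1611.10075.

\bibitem{QW} S. Qin and G. Wang, Controllability of impulse controlled systems of heat equations coupled by constant matrices, \emph{J. Differential Equations} 263 (2017), 6456--6493.

\end{thebibliography}
\end{document}
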